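\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GMI}{\mathrm{GMI}}
\newcommand{\odds}{\mathrm{odds}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\Dbicm}{\Delta^{\mathsf{bicm}}}

\begin{document}

\title{On the Redundancy of BICM Bit Channels with Uncorrected L-Values: A Single-Letter Formula up to a Universal Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest rate, over all binary codes, that the standard decoder of bit-interleaved coded modulation (BICM) supports when max-log or other approximate L-values are used without correction. For one bit level, this rate is the mismatch capacity $C$ of a binary-input channel. We prove that a single-letter quantity determines the redundancy $\log 2-C$ within a universal constant factor, for every memoryless channel and every demapper whose L-values have a finite mean. The quantity is the smallest logarithmic loss attained by penalties that are convex and monotone in the L-value. Neither the mutual information nor the generalized mutual information determines the redundancy within any constant factor. Our constant is large and not optimized, so the result is informative at high rates. The converse is a dual form of a known genie bound, and the matching codes are nonlinear superposition codes. For $m$ bit levels, the sum of the bit-level quantities is achievable, up to the same constant, without an interleaver assumption. This sum is tight within a universal factor for independent parallel bit channels, and within a factor of order $m$ for dependent bit channels after symmetrization.
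\end{abstract}

\begin{IEEEkeywords}
Bit-interleaved coded modulation, L-value correction, max-log approximation, mismatch capacity, superposition coding.
\end{IEEEkeywords}

\section{Introduction}

In bit-interleaved coded modulation (BICM) \cite{Caire,Martinez}, a demapper turns each channel output into one real number per coded bit, called an L-value. The standard decoder selects the codeword that correlates best with these numbers. Practical demappers rarely deliver true log-likelihood ratios: they use the max-log approximation, they saturate, or they assume the wrong noise distribution. The generalized mutual information (GMI) then falls below the mutual information (MI) between a bit and its L-value. The usual remedy is to pass the L-values through a correction function \cite{Jalden,Nguyen}.

Ivanov \emph{et al.} \cite{Ivanov} determined when the max-log approximation preserves the MI for pulse-amplitude modulation (PAM). They also showed that one kind of correction, a separate scaling of each bit level, can be omitted if a product code is used. For the uncorrected decoder, their results are achievable rates. Two questions remain. What is the largest rate of this decoder when the code is arbitrary? Which other corrections can be replaced by a suitable choice of the code?

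Already for one bit level, the first question is the mismatch capacity problem \cite{CN,Survey} for binary-input channels. Balakirsky \cite{Balakirsky} claimed that constant-composition random codes are optimal in this case, but the claim was refuted in \cite{Counter}, and the errors in its proof were located in \cite{Scarlett26}. Better achievable rates come from multiuser constructions \cite{Lapidoth}, in particular from superposition coding \cite{SB15,SMG}. Single-letter converses were found in \cite{AKG,SB22,SB23}. To our knowledge, no published pair of bounds determines the gap between the mismatch capacity and one bit within a factor that is uniform over channels and metrics.

In this paper, we give such a pair. We introduce a single-letter quantity $\Gamma$, the \emph{convex equivocation}, and prove that the capacity $C$ of the uncorrected bit-level decoder satisfies
\begin{equation*}
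0.65\,\Gamma\le \log 2-C\le K\Gamma
\end{equation*}
with an absolute constant $K$. The only assumptions are that the channel is memoryless and that the L-value has a finite mean. No limit is taken, and $K$ does not depend on the constellation, the noise, the signal-to-noise ratio (SNR), or the demapper. The result also answers the second question up to this factor: coding can replace every monotone correction whose two logarithmic penalties are convex, and no code does essentially better than convex penalties allow. We then treat the full BICM decoder and the effect of symmetrization and mixing. Examples show that both the GMI and the MI can misjudge the redundancy by an unbounded factor.

The main work is the achievability proof. It iterates a form of refined superposition coding \cite{SMG}, with a number of layers that depends on the channel. For finite alphabets, the converse is a special case of Somekh-Baruch's genie bound \cite[Lemma~1]{SB23}. We derive its dual form and include a short proof for general L-values.

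The results have three limitations. The constant $K$ is large, so we do not determine the capacity itself, and the upper bound is vacuous at low rates. The codes are nonlinear. Finally, our converse for the full decoder needs a condition on the bit channels, which holds with an ideal interleaver or after symmetrization.

\subsection{Notation}
Logarithms are natural and rates are in nats. We write $x_+=\max\{x,0\}$, $\check b=2b-1$ for a bit $b$, and $\odds(p)=p/(1-p)$. The binary entropy function is $h$, and
\begin{equation*}
\Phi(a,b)=(a+b)\log(a+b)-a\log a-b\log b,\qquad a,b\ge0 .
\end{equation*}
This function is positively homogeneous and nondecreasing in each argument.

\section{System Model}

\subsection{Channel and Demapper}
The modulator, the physical channel, and the demapper together form a memoryless channel from $m$ bits $B_1,\dots,B_m$ to $m$ real L-values $L_1,\dots,L_m$. We assume throughout that each $L_j$ has a finite mean for every input. The model of \cite{Ivanov} is a special case. There, the bits select a point $X$ of a real constellation of size $M=2^m$, the observation $Y$ is $X$ plus Gaussian noise of variance $1/(2\rho)$, and the max-log demapper outputs
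\begin{equation}\label{eq:maxlog}
L_j=\rho\Big[\min_{x\in\mathcal S_{j,0}}(Y-x)^2-\min_{x\in\mathcal S_{j,1}}(Y-x)^2\Big].
\end{equation}
Here $\mathcal S_{j,b}$ contains the points whose $j$th label bit is $b$.

\subsection{Coding Scheme}
A code $\setC$ for $N$ channel uses is an arbitrary list of binary $m\times N$ arrays, used with equal probabilities. The standard decoder maximizes
\begin{equation}\label{eq:decoder}
\sum_{i=1}^N\sum_{j=1}^m b_{j,i}\,l_{j,i}
\end{equation}
over $\setC$ and breaks ties uniformly at random. Its capacity is the supremum of the rates $N^{-1}\log|\setC|$ at which the average error probability can vanish as $N\to\infty$. Its \emph{redundancy} $\Dbicm$ is $m\log2$ minus the capacity.

\section{Bit-Level Analysis}

As in \cite{Ivanov}, the $j$th bit-level channel is the channel from $B_j$ to $L_j$ when the other bits are independent and uniform. We drop the index $j$ in this section. Let $P_b$ be the law of $L$ given $B=b$, and let $\E_b$ be the corresponding expectation. Unless stated otherwise, $B$ is uniform in single-letter expressions. We denote by $C$ the capacity of \eqref{eq:decoder} on this channel and put $\Delta=\log2-C$. Any binary-input channel with a real, integrable, additive metric $q$ is of this form, with $L=q(1,Y)-q(0,Y)$.

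\subsection{Convex Equivocation}
The GMI is given by
\begin{equation}\label{eq:gmi}
\log2-\GMI=\inf_{s\ge0}\E\{\log(1+e^{-s\check BL})\}.
\end{equation}
It charges an L-value $l$ the penalty $\log(1+e^{sl})$ when $B=0$ and $\log(1+e^{-sl})$ when $B=1$. We keep only three properties of these penalties. A pair of functions $f_0,f_1:\R\to\R$ is \emph{admissible} if both are convex, $f_0$ is nondecreasing and $f_1$ is nonincreasing, and
\begin{equation}\label{eq:adm}
e^{-f_0(l)}+e^{-f_1(l)}\le1\qquad\text{for all }l\in\R .
\end{equation}
The \emph{convex equivocation} is
\begin{equation}\label{eq:Gamma}
\Gamma=\inf_{(f_0,f_1)\text{ admissible}}\E\{f_B(L)\}.
\end{equation}
This is a convex optimization problem. We also use the minimal hinge loss
\begin{equation}\label{eq:tau}
\tau=\inf_{c\in\R,\;w>0}\E\Big\{\Big(1-\check B\,\frac{L-c}{w}\Big)_+\Big\}\le1 .
\end{equation}

\begin{lemma}\label{lem:basic}
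The following statements hold.
\begin{enumerate}
\item[(i)] $H(B|L)\le\Gamma\le\log2-\GMI$.
\item[(ii)] The value of \eqref{eq:Gamma} is unchanged if lower semicontinuous $f_0,f_1$ with values in $[0,\infty]$ are allowed.
\item[(iii)] $\tau\le5\Gamma$.
\item[(iv)] Every admissible pair satisfies $\E\{\min\{f_B(L),1\}\}\le3(\E\{f_B(L)\}-\Gamma)+5\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

The convex equivocation has a second description. A \emph{test} is a finite family of pairs $(\phi_{0,z},\phi_{1,z})$ of nonnegative measurable functions with bounded support such that $\sum_z\phi_{b,z}\le1$, the masses $a_{b,z}=\E_b\{\phi_{b,z}(L)\}$ are positive, and the means $t_{b,z}=\E_b\{L\phi_{b,z}(L)\}/a_{b,z}$ satisfy
\begin{equation}\label{eq:confuse}
t_{0,z}\ge t_{1,z}\qquad\text{for every }z .
\end{equation}
A test defines an auxiliary output $Z$. It equals $z$ with probability $\phi_{B,z}(L)$, and with the remaining probability it reveals $B$. Thus each $z$ groups zeros and ones whose L-values do not favor the correct bit on average, and $H(B|Z)=\frac12\sum_z\Phi(a_{0,z},a_{1,z})$. Condition \eqref{eq:confuse} is the one in \cite[Lemma~1]{SB23}.

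\begin{lemma}\label{lem:dual}
$\Gamma$ is the supremum of $H(B|Z)$ over all tests.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\subsection{Redundancy of the Uncorrected Decoder}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that every memoryless bit-level channel with $\E\{|L|\}<\infty$ satisfies
\begin{equation}\label{eq:main}
0.65\,\Gamma\le\Delta\le K\Gamma .
\end{equation}
More precisely, for every $\eta>0$ there is a constant $K_\eta$, depending only on $\eta$, such that every such channel satisfies
\begin{equation}\label{eq:sharp}
\Gamma-\tfrac12\Gamma^2\le\Delta\le(1+\eta)\Gamma+K_\eta\tau .
\end{equation}
The upper bounds are achieved by codes whose words have a common weight $N/2+o(N)$.
\end{theorem}
\begin{proof}
The two inequalities in \eqref{eq:sharp} are proved in Appendices~\ref{app:converse} and~\ref{app:ach}. They imply \eqref{eq:main}, since $\Gamma\le\log2$ and $\tau\le5\Gamma$.
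\end{proof}

The construction can be summarized as follows. A first layer of the code splits the positions into two sets, with ones rare in the first set and zeros rare in the second. Where ones are rare, essentially only $f_0$ has to be paid. We approximate $f_0$ by a piecewise linear function and assign a further layer to each piece. The slope of the piece is the scaling factor of that layer, much as each bit level has its own factor in \cite[Th.~2]{Ivanov}. In the analysis of nested layers, these factors must increase with the depth. This is where convexity enters.

\begin{corollary}\label{cor:corr}
Let $F:\R\to[0,1]$ be continuous and nondecreasing, with $\log F$ and $\log(1-F)$ concave, and let $g=\log(F/(1-F))$. Then the decoder that does \emph{not} apply the correction $g$ has redundancy
\begin{equation*}
\Delta\le K\,\E\{\log(1+e^{-\check Bg(L)})\}.
\end{equation*}
In particular, $\Delta\le K\,H(B|L)$ if $\Pr(B=1|L)=F(L)$.
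\end{corollary}
\begin{proof}
Use $f_0=-\log(1-F)$ and $f_1=-\log F$ in Lemma~\ref{lem:basic}(ii).
\end{proof}

Distribution functions with this property are called bi-log-concave \cite{DKW}. Linear corrections correspond to logistic $F$. Another choice is the uniform distribution on $[-1,1]$. It shows that on every binary-input memoryless channel with output $Y$, correlating with the soft bits $\E\{\check B|Y\}$ requires a redundancy of at most $K\,H(B|Y)$.

\section{BICM Analysis}

We return to $m$ bit levels. Let $\Gamma_j$ and $\tau_j$ belong to the $j$th bit-level channel.

\begin{theorem}\label{thm:bicm}
With the constants of Theorem~\ref{thm:main}, the following statements hold.
\begin{enumerate}
\item[(a)] For every memoryless channel with integrable L-values, $\Dbicm\le\sum_j[(1+\eta)\Gamma_j+K_\eta\tau_j]$ and $\Dbicm\le K\sum_j\Gamma_j$.
\item[(b)] If the channel is the product of its bit-level channels, as in the ideal-interleaver model of \cite{Caire}, then $\Dbicm\ge0.65\sum_j\Gamma_j$.
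\item[(c)] If, for each $j$, the law of $L_j$ given all input bits depends only on $B_j$, then $\Dbicm\ge0.65\max_j\Gamma_j\ge(0.65/m)\sum_j\Gamma_j$. The L-values may be arbitrarily dependent.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a code from Theorem~\ref{thm:main} for each level. After appending $o(N)$ fixed bits, we may assume that all these codes have the same even length $N$ and that all words have weight $N/2$. On each level, send two independent codewords in $2N$ channel uses, and permute the positions uniformly at random, independently for each level. The resulting code is a product, so \eqref{eq:decoder} decodes the $2m$ component words separately.

Consider the $N$ positions of one component word. The other levels are independent, and each of them takes any given pattern on these positions with probability at most $\binom N{N/2}/\binom{2N}N\le2\cdot2^{-N}$. The error probability of the component is therefore at most $2^{m-1}$ times its value on the bit-level channel. Hence some choice of the permutations gives a vanishing error probability.

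Parts (b) and (c) are proved in Appendix~\ref{app:converse}.
\end{proof}

\section{L-value Processing}

\subsection{Symmetrization}
Symmetrization \cite{Hou} adds an independent uniform bit $S$ to each coded bit and multiplies the L-value by $(-1)^S$. The modulator input then is uniform and independent of the coded bits. The condition of Theorem~\ref{thm:bicm}(c) therefore holds for every symmetrized system, and its redundancy is determined within a factor of order $m$ without any interleaver assumption.

Symmetrization preserves the GMI \cite[Th.~3]{Ivanov}, but it restricts the penalties in \eqref{eq:Gamma}. The cost of $(f_0,f_1)$ on the symmetrized channel equals the cost, on the original channel, of the pair
\begin{equation*}
\tilde f_0(l)=\tilde f_1(-l)=\tfrac12\big(f_0(l)+f_1(-l)\big).
\end{equation*}
This pair is admissible because the admissible pairs form a convex set. Hence the convex equivocation after symmetrization is the infimum in \eqref{eq:Gamma} over pairs with $f_1(l)=f_0(-l)$. The penalties in \eqref{eq:gmi} already have this symmetry, which is why the GMI does not see the restriction.

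\subsection{Channel Mixing}
The mixed bit-level channel has the laws $\frac1m\sum_jP_{j,b}$, where $P_{j,b}$ belongs to level $j$. Its convex equivocation is $\frac1m\inf\sum_j\E\{f_{B_j}(L_j)\}$, with one admissible pair common to all levels. It is thus related to $\frac1m\sum_j\Gamma_j$ in the same way as the BICM GMI is related to the harmonized GMI in \cite[Th.~4]{Ivanov}.

\section{Examples}

We use the elementary fact that $\inf_{s\ge0}\max\{\log(1+e^{-s}),s\epsilon\}\ge\frac12\epsilon\log(1/\epsilon)$ for small $\epsilon>0$.

\subsection{A Saturating Demapper}
Consider 2-PAM in Gaussian noise with $L=\tanh(\Lambda/2)$, where $\Lambda$ is the exact L-value. The density of $\check B\Lambda$ is $(16\pi\rho)^{-1/2}e^{-\rho}e^{z/2-z^2/(16\rho)}$. By dominated convergence, $H(B|Y)$ and $\E\{(-\check BL)_+\}$ are both of order $e^{-\rho}/\sqrt\rho$ as $\rho\to\infty$. Theorem~\ref{thm:main} and Corollary~\ref{cor:corr} give $\Delta=\Theta(e^{-\rho}/\sqrt\rho)$. Since $|L|\le1$, the fact above shows that $\log2-\GMI$ is larger by a factor of order at least $\rho$.

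\subsection{Max-Log L-values in Impulsive Noise}
Consider the constellation $\{\pm1,\pm3\}$ with the Gray labeling. Up to a common factor, \eqref{eq:maxlog} gives $L_2=2-|Y|$, while $L_1=Y$ for $|Y|\le2$ and $L_1=2Y-2\,\mathrm{sign}(Y)$ otherwise. Let the true noise be $0$ with probability $1-\epsilon$ and $\pm3/2$ with probability $\epsilon/2$ each.

On level $j$, the product $\check B_jL_j$ equals $-1/2$ with probability $j\epsilon/4$ and is at least $1$ otherwise. The test that groups the wrong-signed L-values gives the lower bound below, and the uniform $F$ gives the upper bound:
\begin{equation*}
\tfrac14 j\epsilon\log2\le\Gamma_j\le\tfrac12 j\epsilon\log2 .
\end{equation*}
Each bit level thus has redundancy $\Theta(\epsilon)$. The GMI suggests at least order $\epsilon\log(1/\epsilon)$. The MI suggests zero, because $P_0$ and $P_1$ have disjoint supports.

\subsection{Max-Log L-values in Gaussian Noise}
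Let $P$ be the error probability of 2-PAM at SNR $\rho$, and take $M\ge P^{-2}$. Place the points labeled $1$ in $[1,1+\delta]$, one point labeled $0$ at $1-\delta$, and the other points labeled $0$ in $[-1-\delta,-1]$. All zeros lie to the left of all ones, so $L$ is a strictly increasing function of $Y$ and loses no information \cite[Th.~1]{Ivanov}.

Let first $\delta\to0$ and then $\rho\to\infty$. In the first limit, $X\in\{\pm1\}$ and $H(B|Y)\le H(X|Y)+H(B|X)=O(P)$. Moreover, $L/(4\rho)=\min\{Y,0\}+O(\delta(1+|Y|))$. Group the zeros with $0<Y<2$ and the ones with $|Y|<2$. Their means satisfy \eqref{eq:confuse} strictly in the limit, and hence for small $\delta$. This gives
\begin{equation*}
\Gamma\ge(\tfrac12-o(1))\,P\log(1/P).
\end{equation*}
Thus, although the max-log approximation is information lossless here, omitting the correction increases the redundancy by an unbounded factor for every code.

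The logistic penalties for the correction $\sqrt\rho\,(l/(4\rho)+1/2)$ show that $\Gamma\to0$, and so $\Delta\to0$. After symmetrization, group all channel uses in which the modulator bit is $1$ and $|Y|<2$. This test gives $\Gamma\ge\frac12\log2-o(1)$. By \eqref{eq:sharp}, the redundancy then stays above $0.28$ nats, although the GMI is unchanged.

\section{Conclusions}

For a memoryless bit-level channel with integrable L-values, the redundancy of the uncorrected decoder equals the convex equivocation up to a universal factor. Up to that factor, coding replaces all bi-log-concave corrections, of which linear scaling is the simplest. The result extends to the full decoder with an ideal interleaver, and it extends with a further factor $m$ to symmetrized systems. We leave open the best constant, the redundancy of linear codes, and a matching converse for dependent bit levels without symmetrization.

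\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(i) The first inequality follows from \eqref{eq:adm} and the nonnegativity of relative entropy. The second holds because the penalties in \eqref{eq:gmi} are admissible.

(ii) Let $(F_0,F_1)$ be such a pair with finite cost. The functions $f_b^{(n)}(l)=\inf_s\{F_b(s)+n|l-s|\}$ are finite, convex, and monotone, and they increase to $F_b$. The functions $e^{-f_0^{(n)}}+e^{-f_1^{(n)}}$ extend continuously to $[-\infty,\infty]$ and decrease to a limit that is at most $1$. At $\pm\infty$, this uses $\inf f_b^{(n)}=\inf F_b$ and $\sup f_b^{(n)}\uparrow\sup F_b$. By compactness, for every $\delta>0$ they are at most $e^\delta$ everywhere once $n$ is large. Then the pair $f_b^{(n)}+\delta\le F_b+\delta$ is admissible.

(iii) Let $(f_0,f_1)$ be admissible. If $\inf f_b\ge1/2$ for some $b$, then $5\E\{f_B(L)\}\ge1\ge\tau$. Otherwise, \eqref{eq:adm} shows that each $f_b$ exceeds $-\log(1-e^{-1/2})>0.9$ wherever the other function is at most $1/2$. So there are $d_-<d_+$ with $f_0(d_-)=f_1(d_+)=1/2$ and $f_0(d_+),f_1(d_-)>0.9$. Choose $c\pm w=d_\pm$ in \eqref{eq:tau}.

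The hinge for $B=0$ is $2x_+$, where $x=(l-d_-)/(d_+-d_-)$. For $0\le x\le1$ we have $f_0(l)\ge1/2$, and for $x\ge1$ convexity gives $f_0(l)\ge0.5+0.4x$. Hence $2x_+\le5f_0(l)$ for all $l$. The case $B=1$ is symmetric.

(iv) Let $k_b(l)=(1-\check b(l-c)/w)_+$, and let $\varphi(t)=\log((1+e^t)/2)$, which is convex and increasing. We claim that the pair $\varphi(f_b)+k_b\log4$ is admissible. Write $x_b=e^{-f_b(l)}$. For $l\le c$ we have $k_1(l)\ge1$, so the left side of \eqref{eq:adm} for the new pair is at most
\begin{equation*}
\frac{2x_0}{1+x_0}+\frac{x_1}2\le\frac{2x_0}{1+x_0}+\frac{1-x_0}{1+x_0}=1 .
\end{equation*}
The case $l\ge c$ is symmetric. Optimizing $c$ and $w$ gives $\Gamma\le\E\{\varphi(f_B(L))\}+\tau\log4$. The statement follows, since $t-\varphi(t)\ge\frac13\min\{t,1\}$ for $t\ge0$.

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

For $u_0,u_1\in[0,\infty)$, we have
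\begin{equation}\label{eq:gibbs}
e^{-u_0}+e^{-u_1}\le1\iff a_0u_0+a_1u_1\ge\Phi(a_0,a_1)\ \text{ for all }a_0,a_1>0 .
\end{equation}
The forward implication is the log-sum inequality, and the reverse follows by taking $a_b=e^{-u_b}$. For an admissible pair and a test, Jensen's inequality, \eqref{eq:confuse}, and \eqref{eq:gibbs} give
\begin{equation*}
2\E\{f_B(L)\}\ge\sum_z\big[a_{0,z}f_0(t_{0,z})+a_{1,z}f_1(t_{0,z})\big]\ge2H(B|Z).
\end{equation*}
It remains to show that $\Gamma\le\sup H(B|Z)$.

Let $t_0$ be the supremum of the support of $P_0$, and let $t_1$ be the infimum of the support of $P_1$. Suppose first that $t_0=t_1$, and put $a_b=P_b(\{t_0\})$. The penalties $\log(1+e^{-\check b(s(l-t_0)+c)})$, with $s\to\infty$ and $c$ optimized, give $\Gamma\le\Phi(a_0,a_1)/2$. This value is zero or is attained by the test that groups the two atoms. From now on, let $t_0\ne t_1$.

For nonnegative $\phi_b\in L^\infty(P_b)$, let $V(\phi_0,\phi_1)$ be the supremum of $\sum_z\Phi(a_{0,z},a_{1,z})$ over families as in the definition of a test, but with $\sum_z\phi_{b,z}\le\phi_b$. The function $V$ is nonnegative and positively homogeneous. It is superadditive, since families can be joined, and so it is concave. It is also bounded near the interior point $(1,1)$ of its domain. It therefore has a supergradient $(G_0,G_1)$ at that point. By homogeneity,
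\begin{equation}\label{eq:super}
G_0(\phi_0)+G_1(\phi_1)\ge V(\phi_0,\phi_1),\qquad G_0(1)+G_1(1)=V(1,1)=2\sup H(B|Z).
\end{equation}
In particular, $G_0$ and $G_1$ are positive linear functionals.

Let $\phi\ge0$ range over bounded functions with bounded support, and define
\begin{align*}
F_0(t)&=\inf\{G_0(\phi):\E_0\{\phi(L)\}=1,\ \E_0\{L\phi(L)\}\ge t\},\\
F_1(t)&=\inf\{G_1(\phi):\E_1\{\phi(L)\}=1,\ \E_1\{L\phi(L)\}\le t\}.
\end{align*}
The function $F_0$ is nonnegative, convex, and nondecreasing. It is finite for $t<t_0$ and infinite for $t>t_0$, so as a map to $[0,\infty]$ it is continuous except possibly at $t_0$. The mirrored statements hold for $F_1$ and $t_1$. If $\phi_0$ and $\phi_1$ are feasible for the same $t$, then \eqref{eq:super} gives $a_0G_0(\phi_0)+a_1G_1(\phi_1)\ge\Phi(a_0,a_1)$ for all $a_0,a_1>0$. Hence $(F_0,F_1)$ satisfies \eqref{eq:adm}, by \eqref{eq:gibbs} where both values are finite and trivially elsewhere.

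At every point, at least one of the two functions is continuous. The lower semicontinuous versions $\bar F_0(t)=F_0(t-)$ and $\bar F_1(t)=F_1(t+)$ therefore also satisfy \eqref{eq:adm}.

For an interval $I=(k2^{-n},(k+1)2^{-n}]$ with $P_0(I)>0$, we have $G_0(1_I)\ge P_0(I)F_0(k2^{-n})$. We sum over $k$, use the positivity of $G_0$, and let $n\to\infty$. Monotone convergence yields $\E_0\{\bar F_0(L)\}\le G_0(1)$. Likewise, $\E_1\{\bar F_1(L)\}\le G_1(1)$. Lemma~\ref{lem:basic}(ii) and \eqref{eq:super} now give $\Gamma\le\sup H(B|Z)$.

\section{Proof of the Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:bicm}}\label{app:converse}

Fix a test and let $v=H(B|Z)$ for uniform $B$. If instead $\Pr(B=1)=p$ and $x=|p-1/2|$, then $h(p)\le\log2-2x^2$. By the properties of $\Phi$, the conditional entropy is at least $(1-2x)v$. The Shannon capacity of the channel from $B$ to $Z$ is therefore at most
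\begin{equation}\label{eq:capZ}
\log2-v+v^2/2 .
\end{equation}

Apply the test independently at every time instant, which gives a sequence $\boldsymbol Z$. Let $W$ be the message, and let $W'$ be drawn from the posterior of $W$ given $\boldsymbol Z$, independently of everything else. Put
\begin{equation*}
T=\sum_i\big(b_i(W')-b_i(W)\big)L_i .
\end{equation*}
Given $(W,W',\boldsymbol Z)$, the summands are independent. A summand vanishes where $Z_i$ reveals the bit, and elsewhere it has one of finitely many bounded laws. The conditional mean $\mu(W,W',\boldsymbol Z)$ of $T$ satisfies
\begin{equation*}
\mu(W,W',\boldsymbol Z)+\mu(W',W,\boldsymbol Z)=\sum_{i:\,b_i(W)\ne b_i(W')}(t_{0,Z_i}-t_{1,Z_i})\ge0 .
\end{equation*}
Since $W$ and $W'$ are exchangeable given $\boldsymbol Z$, it follows that $\Pr(W'\ne W,\mu\ge0)\ge\frac12\Pr(W'\ne W)$.

Let $\nu\ge3$ bound the kurtoses of the finitely many nondegenerate laws. Conditionally, $\xi=T-\mu$ satisfies $\E\{\xi^4\}\le\nu(\E\{\xi^2\})^2$. The H\"older and Cauchy--Schwarz inequalities give
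\begin{equation*}
\sqrt{\E\{\xi^2\}/\nu}\le\E\{|\xi|\}=2\E\{\xi_+\}\le2\sqrt{\E\{\xi^2\}\Pr(\xi\ge0)} .
\end{equation*}
Thus $\Pr(\xi\ge0)\ge1/(4\nu)$, which also holds if $\xi=0$. When $W'\ne W$ and $T\ge0$, the decoder fails with probability at least $1/2$. Its error probability is hence at least $\Pr(W'\ne W)/(16\nu)$.

For a reliable sequence of codes, $W$ can therefore be recovered from $\boldsymbol Z$. By Fano's inequality, the rate is asymptotically at most \eqref{eq:capZ}. Lemma~\ref{lem:dual} gives $\Delta\ge\Gamma-\Gamma^2/2$.

For Theorem~\ref{thm:bicm}(b), apply a test to each level and extend the sum $T$ over all levels. The summands remain conditionally independent, and the capacities \eqref{eq:capZ} add. For part (c), apply a test to level $j$ and let $Z$ also reveal all other bits. The two codewords then differ only on level $j$, and by assumption the laws of the summands do not depend on the other bits. The argument is unchanged, with $(m-1)\log2$ added to \eqref{eq:capZ}.

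\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:ach}

\subsection{One Layer of Superposition}

In this appendix, ties count as errors. A \emph{$p$-ensemble} of rate $R\ge0$ is a sequence of random codes, one for each length $N$, with vanishing expected error probability. The number of words is a deterministic number $e^{NR+o(N)}$, and all words have the same deterministic weight $pN+o(N)$. Let $r(p)\in[0,h(p)]$ be $h(p)$ minus the supremum of these rates. Then $\Delta\le r(1/2)$, and we bound $r(1/2)$.

For a Lipschitz function $D$, put $e_p(D)=\E\{D(L)-BL\}$ with $\Pr(B=1)=p$. For $\zeta>0$, let $r(p,D,\zeta)$ be the infimum of $h(p)-R+\zeta\sigma$ over all $\sigma\ge0$ and all $p$-ensembles of rate $R$ such that
\begin{equation}\label{eq:moment}
\E\Big\{\exp\Big(\zeta\max_{\boldsymbol b\in\setC}\sum_ib_il_i\Big)\Big\}\le\exp\Big(\zeta\Big[\sum_iD(l_i)-Ne_p(D)+N\sigma+o(N)\Big]\Big)
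\end{equation}
for every fixed $\boldsymbol l\in\R^N$. The term $o(N)$ must not depend on $\boldsymbol l$. By Jensen's inequality,
\begin{equation}\label{eq:mono}
r(p)\le r(p,D,\zeta')\le r(p,D,\zeta)\qquad\text{for }\zeta'\le\zeta .
\end{equation}
The all-zero word shows that $r(0,0,\zeta)=0$. Every word of a $p$-ensemble satisfies $\sum_ib_il_i\le\sum_i(l_i-c)_++Npc+o(N)$. Hence, with $\Pr(B=1)=p$,
\begin{equation}\label{eq:leaf}
r\big(p,(l-c)_+,\zeta\big)\le r(p)+\zeta\,\E\{(L-c)_+-B(L-c)\}.
\end{equation}

The next lemma is a form of refined superposition coding \cite{SMG} that can be iterated. Its recursion for $D$ is the one familiar from the generalized random energy model \cite{Derrida}.

\begin{lemma}\label{lem:sup}
Let $U-B-L$ be a Markov chain with $U$ binary, $\pi_u=\Pr(U=u)>0$, $p_u=\Pr(B=1|U=u)$, and $p=\Pr(B=1)$. For Lipschitz functions $D_u$ and numbers $a_u>0$, define $D$ by $e^{\zeta D}=\sum_ua_ue^{\zeta D_u}$. Then
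\begin{equation*}
r(p,D,\zeta)\le\sum_u\pi_ur(p_u,D_u,\zeta)+\chi,\qquad
\chi=\E\Big\{\log\frac{p_{U|B}(U|B)}{a_U}+\zeta\big(D(L)-D_U(L)\big)\Big\}.
\end{equation*}
\end{lemma}
\begin{proof}
For each $u$, take a $p_u$-ensemble that satisfies \eqref{eq:moment} for $D_u$, with parameters $R_u$ and $\sigma_u$. Put $\bar\sigma=\sum_u\pi_u\sigma_u$ and $G=I(U;B)-\chi-\zeta\bar\sigma$.

To form a \emph{cloud}, draw $\boldsymbol u$ uniformly from the set $\mathcal T$ of words of weight $\lfloor\pi_1N\rfloor$. For each $u$, place an independent code from the $u$th ensemble on the positions where $u_i=u$, and take the product of the two codes. For a cloud, the left side of \eqref{eq:moment} is at most
\begin{equation*}
\exp\big(\zeta N[\bar\sigma-\E\{D_U(L)-BL\}]+o(N)\big)\,\frac1{|\mathcal T|}\sum_{\boldsymbol u\in\mathcal T}\prod_ie^{\zeta D_{u_i}(l_i)}.
\end{equation*}
On $\mathcal T$, the product $\prod_ia_{u_i}$ equals $\exp(N\E\{\log a_U\}+o(N))$. We insert this product, extend the sum to all $\boldsymbol u$, and use $|\mathcal T|=e^{NH(U)+o(N)}$. This gives the bound
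\begin{equation}\label{eq:cloud}
\exp\Big(\zeta\Big[\sum_iD(l_i)-Ne_p(D)\Big]-NG+o(N)\Big).
\end{equation}
Within a cloud the two factors are decoded separately, so the error probability vanishes.

If $G\le0$, use a single cloud. It satisfies \eqref{eq:moment} with $\sigma=-G/\zeta$.

If $G>0$, use $\lceil e^{NR'}\rceil$ independent clouds with $0<R'<G$. Summing \eqref{eq:cloud} over the clouds gives \eqref{eq:moment} with $\sigma=0$. For the transmitted word, the law of large numbers shows that $N^{-1}\sum_i(D(L_i)-b_iL_i)\to e_p(D)$ in probability. The other clouds are independent of this word and of the L-values. By \eqref{eq:cloud} and Markov's inequality, the probability that one of them reaches the metric of the transmitted word vanishes. Now let $R'\uparrow G$.

In both cases, $r(p,D,\zeta)\le h(p)-\sum_u\pi_uR_u-G$. The right side equals $\sum_u\pi_u(h(p_u)-R_u+\zeta\sigma_u)+\chi$.
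\end{proof}

We always apply the lemma with $a_u=p_{U|B}(u|0)$ and with numbers $d,d_u$ such that
\begin{equation}\label{eq:split}
\odds(p_u)=\odds(p)\,e^{-\zeta(d_u-d)},
\end{equation}
where $d_u=\infty$ if $p_u=0$. Then $p_{U|B}(u|1)=a_ue^{-\zeta(d_u-d)}$. Write $D^b(l)=D(l)-b(l-d)$, and define $D_u^b$ in the same way with $d_u$, so that $D_u^0=D_u$. We obtain
\begin{equation}\label{eq:chi}
\chi=\zeta\,\E\{D^B(L)-D_U^B(L)\}
\end{equation}
and, if both $p_u$ are positive,
\begin{equation}\label{eq:mean}
e^{\zeta D^b}=\sum_up_{U|B}(u|b)\,e^{\zeta D_u^b},\qquad b=0,1 .
\end{equation}
If $D_u(l)=(l-d_u)_+$, the last term of \eqref{eq:leaf}, weighted by $\pi_u$, cancels the contribution of $D_u^B$ to \eqref{eq:chi}.

\subsection{Reduction to Sparse Codes}

Let $p_*\in(0,1/2)$ and $\omega=\odds(p_*)$. Any $p\in[p_*,1-p_*]$ can be written as $\pi_0p_*+\pi_1(1-p_*)$. We claim that
\begin{equation}\label{eq:root}
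r(p)\le\pi_0r(p_*)+\pi_1r(1-p_*)+2\tau\log(1/\omega).
\end{equation}
This is trivial if $\pi_0\pi_1=0$. Otherwise, take $d_0=c+w$, $d_1=c-w$, $\zeta=\log(1/\omega)/w$, and $D_u(l)=(l-d_u)_+$. Then \eqref{eq:split} holds for a suitable $d$. Lemma~\ref{lem:sup} and \eqref{eq:leaf} give $r(p)\le\pi_0r(p_*)+\pi_1r(1-p_*)+\zeta\E\{D^B(L)\}$. By \eqref{eq:mean}, $D^b(l)\le\max_uD_u^b(l)=(w-\check b(l-c))_+$. Optimizing $c$ and $w$ proves \eqref{eq:root}.

\subsection{A Piecewise Linear Penalty}

A steep piece of $f_0$ is costly for ones with wrong-signed L-values, unless earlier layers have made the ones rare enough. The following lemma slows the growth of the slope accordingly. Fix $0<\theta\le1/10$, and put $A=1+\log(1/\theta)$ and $\kappa=e^{-A-1}$.

\begin{lemma}\label{lem:profile}
Let $(f_0,f_1)$ be admissible with $0<\inf f_b<\kappa$ for both $b$. There are knots $d_1<\dots<d_n<d_{n+1}=\infty$ and slopes $0<\zeta_1<\dots<\zeta_n$ with the following properties. Let $\psi$ be the continuous function that vanishes on $(-\infty,d_1]$ and has slope $\zeta_k$ on $(d_k,d_{k+1})$, and put $\psi_k=\psi(d_k)$. Then
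\begin{enumerate}
\item[(a)] $\psi\le e^{3\theta}f_0$;
\item[(b)] $f_0\big(d_1-\log(1/\theta)/\zeta_1\big)\ge1$;
\item[(c)] for a constant $K'_\theta\ge1$ that depends only on $\theta$, and for all $l$,
\begin{equation*}
\Omega(l):=(2+\psi(l))e^{-\psi(l)}+\sum_{k=1}^ne^{-\psi_k}\zeta_k(d_k-l)_+\le K'_\theta f_1(l).
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:adm}, $f_1\ge1-e^{-f_1}\ge e^{-f_0}$. Hence $\sup f_0>A$, and there is $y_0$ with $f_0(y_0)=A$ and $f_1(y_0)\ge e^{-A}$. Let $J$ be the largest integer with $e^{-J\theta}f_1(y_0)>\inf f_1$, so that $1\le J<\infty$. Define $y_1<\dots<y_J$ by $f_1(y_j)=e^{-j\theta}f_1(y_0)$. For $0\le j<J$, put $\ell_j=y_{j+1}-y_j$ and $S_j=e^{3\theta}f_0'(y_j)>0$, where $f_0'$ is the right derivative. Also put $S_{-1}=0$ and $\delta=1-e^{-\theta}$. Convexity of $f_1$ gives $\ell_j\ge e^{-\theta}\ell_{j-1}$.

Divide $[y_j,y_j+\delta\ell_j)$ into consecutive intervals $I_{j,1},I_{j,2},\dots$ of lengths $|I_{j,t}|=2^{-t}\delta\ell_j$. Let $\psi=0$ up to $y_0$, and on $[y_j,y_{j+1})$ let
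\begin{equation*}
\psi'=\begin{cases}
S_{j-1}&\text{on }I_{j,1},\\
\max\{S_{j-1},\min\{S_j,A/|I_{j,t}|\}\}&\text{on }I_{j,t},\ t\ge2,\\
S_j&\text{on }[y_j+\delta\ell_j,y_{j+1}).
\end{cases}
\end{equation*}
Beyond $y_J$, keep the slope $S_{J-1}$. The slope is nondecreasing and takes finitely many values. The knots are its jump points. Since $\psi'\le e^{3\theta}f_0'$, statement (a) holds.

We have $d_1=y_0+\delta\ell_0/2$ and $\zeta_1=\min\{S_0,4A/(\delta\ell_0)\}$. If $\zeta_1=S_0$, the point in (b) is at least $y_0-\log(1/\theta)/f_0'(y_0)$, and the tangent of $f_0$ at $y_0$ gives (b). Otherwise that point is at least $y_0$, and (b) holds as well.

For $1\le j<J$,
\begin{equation*}
\psi(y_{j+1})-\psi(y_j)\ge e^{-\theta}\ell_jS_j\ge e^{\theta}\ell_{j-1}f_0'(y_j)\ge e^\theta\big(f_0(y_j)-f_0(y_{j-1})\big).
\end{equation*}
Thus $\psi(y_j)\ge e^\theta(f_0(y_{j-1})-A)$ for $1\le j\le J$. If $l\ge y_1$ and $y_j$ is the last of these points not exceeding $l$, then $e^{-f_0(y_{j-1})}\le f_1(y_{j-1})\le e^{2\theta}f_1(l)$. Consequently,
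\begin{equation}\label{eq:psilow}
\psi(l)\ge e^\theta\log\big(\kappa/f_1(l)\big).
\end{equation}
This also holds for $l<y_1$, where $f_1(l)\ge\kappa$. The ratio of $(2+x)e^{-x}$ to $\exp(-e^{-\theta}x)$ is bounded on $x\ge0$, so \eqref{eq:psilow} bounds the first term of $\Omega$ as required.

Every knot $d_k$ is the left endpoint of some $I_{j,t}$ with $t\ge2$, and then $\zeta_k\le A/|I_{j,t}|$. On $I_{j,2},\dots,I_{j,t-1}$ the slope is below $S_j$, so $\psi$ grows by at least $A$ on each of these intervals. Since $2e^{-A}\le1/2$, the knots in $[y_j,y_{j+1})$ satisfy
\begin{equation*}
\sum e^{-\psi_k}\zeta_k\le e^{-\psi(y_j)}\sum_{t\ge2}e^{-(t-2)A}\frac{2^tA}{\delta\ell_j}\le\frac{8A\,e^{-\psi(y_j)}}{\delta\ell_j}.
\end{equation*}
Moreover, $(y_{j+1}-l)_+\le\ell_jf_1(l)/(\delta f_1(y_j))$. For $l\le y_j$ this follows from convexity, and for $y_j<l<y_{j+1}$ it follows from $f_1(l)\ge e^{-\theta}f_1(y_j)\ge\delta f_1(y_j)$. By \eqref{eq:psilow} and $\psi\ge0$, the sum in $\Omega$ is therefore at most
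\begin{equation*}
\frac{8A}{\delta^2}\,f_1(l)\sum_{j=0}^{J-1}\frac{\min\{1,(f_1(y_j)/\kappa)^{e^\theta}\}}{f_1(y_j)} .
\end{equation*}
The values $f_1(y_j)$ form a geometric sequence with ratio $e^{-\theta}$. Splitting the last sum at $f_1(y_j)=\kappa$ leaves two geometric series, each bounded in terms of $\theta$ alone. This proves (c).
\end{proof}

\subsection{Sparse Codes}

Take a pair and a function $\psi$ as in Lemma~\ref{lem:profile}. Put $\omega=\theta/K'_\theta$, and define $p_*$ and $p'$ by $\odds(p_*)=\omega$ and $\odds(p')=\omega/\theta$. Then $p_*<p'\le1/2$. We show that
\begin{equation}\label{eq:sparse}
r(p_*)\le(1+2\theta)e^{3\theta}\E_0\{f_0(L)\}+4\E_0\{\min\{f_0(L),1\}\}+2\theta\,\E_1\{f_1(L)\}+4\theta\,r(p').
\end{equation}

\subsubsection{The layers}
Put $\psi_{n+1}=\infty$ and $\mu_k=e^{-\psi_k}-e^{-\psi_{k+1}}$, so that $\sum_k\mu_k=1$. Node $k\le n+1$ is the composition with odds $\omega e^{-\psi_k}$. Node $1$ is $p_*$, and node $n+1$ contains only zeros. For $k\le n$, we split node $k$ into node $k+1$ and an \emph{exit} with composition $p'$. Condition \eqref{eq:split} holds with $\zeta=\zeta_k$ and $d=d_k$, if we assign $d_{k+1}$ to node $k+1$ and
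\begin{equation*}
c_k=d_k-\big(\psi_k+\log(1/\theta)\big)/\zeta_k
\end{equation*}
to the exit. At $c_k$, the line extending the $k$th piece of $\psi$ takes the value $-\log(1/\theta)$. By convexity, $c_1\le\dots\le c_n$.

Let $\gamma_k$ and $\beta_k$ be the probabilities of the exit at node $k$ given $B=0$ and $B=1$, respectively. From $e^{-\psi_k}=(1-\gamma_k)e^{-\psi_{k+1}}+\gamma_k/\theta$ we obtain
\begin{equation}\label{eq:exit}
\gamma_k\le2\theta\mu_k,\qquad\beta_k=\gamma_ke^{\zeta_k(d_k-c_k)}\le2\mu_ke^{\psi_k},\qquad1-\beta_k=(1-\gamma_k)e^{\psi_k-\psi_{k+1}} .
\end{equation}
Define $D_{n+1}=0$ and
\begin{equation}\label{eq:rec}
e^{\zeta_kD_k(l)}=(1-\gamma_k)e^{\zeta_kD_{k+1}(l)}+\gamma_ke^{\zeta_k(l-c_k)_+}.
\end{equation}
Backward induction gives
\begin{equation}\label{eq:Dbounds}
(l-d_k)_+\le D_k(l)\le\min\Big\{(l-c_k)_+,\ \frac1{\zeta_k}\log\big(1+e^{\zeta_k(l-d_k)}\big)\Big\}.
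\end{equation}
The induction uses $c_k\le c_{k+1}$, the identity $(1-\gamma_k)e^{-\zeta_kd_{k+1}}+\gamma_ke^{-\zeta_kc_k}=e^{-\zeta_kd_k}$, and the fact that $\zeta^{-1}\log(1+e^{\zeta x})$ is nonincreasing in $\zeta$.

We apply Lemma~\ref{lem:sup} at every node and \eqref{eq:leaf} at every exit. Consecutive nodes are linked by \eqref{eq:mono}, which is possible because $\zeta_k<\zeta_{k+1}$. Let $\alpha_{b,k}$ be the fraction of all positions that carry the bit $b$ and reach node $k$. Then $\alpha_{0,k}\le1$ and $\alpha_{1,k}\le\omega e^{-\psi_k}$. The exits together contain a fraction of at most $\sum_k\gamma_k(1+\omega/\theta)\le4\theta$ of the positions. By \eqref{eq:chi},
\begin{equation}\label{eq:unroll}
r(p_*)\le\E_0\{Q_0(L)\}+\E_1\{Q_1(L)\}+4\theta\,r(p'),
\end{equation}
where
\begin{equation*}
Q_0=\sum_k\alpha_{0,k}\zeta_k\big[D_k-(1-\gamma_k)D_{k+1}\big],\qquad
Q_1=\sum_k\alpha_{1,k}\zeta_k\big[D_k^1-(1-\beta_k)D_{k+1}^1\big].
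\end{equation*}
Here $D_k^1(l)=D_k(l)-l+d_k$. The term with $D_{n+1}^1$ is absent because $\beta_n=1$.

\subsubsection{Cost of the zeros}
By \eqref{eq:rec} and \eqref{eq:Dbounds}, we have $D_k\ge D_{k+1}\ge0$, and $Q_0(l)=0$ for $l\le c_1$. If $l\le c_k$, then $D_k(l)=D_{k+1}(l)=0$. If $l>c_k$, then
\begin{equation*}
e^{\zeta_k(D_k(l)-D_{k+1}(l))}\le1-\gamma_k+\beta_ke^{\zeta_k(\min\{l,d_{k+1}\}-d_k)} .
\end{equation*}
We use \eqref{eq:exit} and $\psi_k+\zeta_k(l-d_k)\le\psi(l)$ to get
\begin{equation*}
\zeta_k\big(D_k(l)-D_{k+1}(l)\big)\le\begin{cases}
\psi_{k+1}-\psi_k,&l\ge d_{k+1},\\
\psi(l)-\psi_k+\log2,&d_k\le l<d_{k+1},\\
2\mu_ke^{\psi(l)},&l<d_k .
\end{cases}
\end{equation*}
Since $\sum_{k:d_k>l}\mu_k\le e^{-\psi(l)}$, these terms sum to at most $\psi(l)+3$. Furthermore,
\begin{equation*}
\sum_k\gamma_k\zeta_kD_{k+1}(l)\le\sum_k2\theta\mu_k\zeta_k(l-c_k)_+\le2\theta\big(\psi(l)+\log(1/\theta)\big)\le2\theta\psi(l)+1 .
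\end{equation*}
For $l>c_1$, Lemma~\ref{lem:profile}(b) gives $f_0(l)\ge1$. Together with Lemma~\ref{lem:profile}(a), this shows that
\begin{equation}\label{eq:Q0}
Q_0\le(1+2\theta)e^{3\theta}f_0+4\min\{f_0,1\}.
\end{equation}

\subsubsection{Cost of the ones}
For $k<n$, equation \eqref{eq:mean} reads
\begin{equation}\label{eq:rec1}
e^{\zeta_kD_k^1(l)}=(1-\beta_k)e^{\zeta_kD_{k+1}^1(l)}+\beta_ke^{\zeta_k(c_k-l)_+}.
\end{equation}
By \eqref{eq:Dbounds}, $D_{k+1}^1(l)\ge(d_{k+1}-l)_+\ge(c_k-l)_+$, and so $0\le D_k^1\le D_{k+1}^1$. Hence
\begin{equation*}
Q_1\le\sum_k\alpha_{1,k}\beta_k\zeta_kD_k^1\le2\omega\sum_k\mu_k\zeta_kD_k^1 .
\end{equation*}
Again by \eqref{eq:Dbounds}, $e^{\zeta_kD_k^1(l)}\le1+e^{\zeta_k(d_k-l)}$. For $d_k>l$, this gives $\zeta_kD_k^1(l)\le1+\zeta_k(d_k-l)$. These indices contribute at most $e^{-\psi(l)}+\sum_ke^{-\psi_k}\zeta_k(d_k-l)_+$ to the last sum.

If there are other indices, let $d_j\le l<d_{j+1}$. The same bound gives $e^{\zeta_jD_j^1(l)}-1\le e^{\psi_j-\psi(l)}$. For $k<j$ we have $l\ge c_k$, so \eqref{eq:rec1} and \eqref{eq:exit} yield
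\begin{equation*}
e^{\zeta_kD_k^1(l)}-1\le e^{\psi_k-\psi_{k+1}}\big(e^{\zeta_{k+1}D_{k+1}^1(l)}-1\big).
\end{equation*}
Thus $\zeta_kD_k^1(l)\le e^{\psi_k-\psi(l)}$ for all $k\le j$. Since $\sum_{k\le j}\mu_ke^{\psi_k}\le\psi_j+1$, these indices contribute at most $(1+\psi(l))e^{-\psi(l)}$. By Lemma~\ref{lem:profile}(c),
\begin{equation}\label{eq:Q1}
Q_1\le2\omega\Omega\le2\theta f_1 .
\end{equation}
Inserting \eqref{eq:Q0} and \eqref{eq:Q1} into \eqref{eq:unroll} proves \eqref{eq:sparse}.

\subsection{Completion of the Proof}

Complementing all bits and negating all L-values does not change the decisions of the decoder. Therefore, \eqref{eq:sparse} also holds for $r(1-p_*)$, with the two bit values interchanged and with $r(1-p')$ in place of $r(p')$. Put
\begin{equation*}
\bar r=\tfrac12\big(r(p_*)+r(1-p_*)\big)+2\tau\log(1/\omega).
\end{equation*}
By \eqref{eq:root}, both $r(1/2)$ and $\frac12(r(p')+r(1-p'))$ are at most $\bar r$. We average the two versions of \eqref{eq:sparse} and solve for $\bar r$. With $B$ uniform again, we obtain
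\begin{equation}\label{eq:final}
r(1/2)\le\frac{[(1+2\theta)e^{3\theta}+2\theta]\,\E\{f_B(L)\}+4\E\{\min\{f_B(L),1\}\}+2\tau\log(1/\omega)}{1-4\theta}
\end{equation}
for every admissible pair with $0<\inf f_b<\kappa$ for both $b$. If instead $\inf f_b\ge\kappa$ for some $b$, then
\begin{equation}\label{eq:trivial}
r(1/2)\le\log2\le(2/\kappa)\,\E\{\min\{f_B(L),1\}\}.
\end{equation}

Given $\eta$, choose $\theta$ so that the coefficient of $\E\{f_B(L)\}$ in \eqref{eq:final} is at most $1+\eta$. Take admissible pairs whose costs tend to $\Gamma$. By adding vanishing constants, we may assume that $\inf f_b>0$. Each pair satisfies \eqref{eq:final} or \eqref{eq:trivial}, and Lemma~\ref{lem:basic}(iv) gives $\limsup\E\{\min\{f_B(L),1\}\}\le5\tau$. Since $\theta$, $\kappa$, and $\omega$ depend only on $\eta$, it follows that $r(1/2)\le(1+\eta)\Gamma+K_\eta\tau$.

\end{document}
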